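# Sparse Poisson regression with Lasso solvers: one-sided squares suffice, quadratic approximations do not

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalized Poisson regression with identity link is often carried out by replacing the likelihood with a weighted sum of squares, once or repeatedly. We prove that this strategy can fail even after polynomially many reweightings, and that it always succeeds if the squares are made one-sided. For every nonnegative design and every data set with $N$ total counts, the nonnegative Poisson Lasso is computed to accuracy $\varepsilon$ by $O(\log^2(N/\varepsilon))$ ordinary Lasso problems, each with one slack variable per nonzero observation. No eigenvalue condition or background level is required, and the method extends to arbitrary designs and convex penalties. Conversely, we construct correctly specified models with $n$ observations in which the Poisson Lasso selects the true variable and has bounded squared Hellinger error. In these models, every randomized procedure based on $n^{\delta}$ adaptively weighted nonnegative Lasso fits without slack variables misses that variable and has error at least of order $n^{1-22\delta}$, for any fixed $0<\delta\le 1/100$.

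**Keywords** Lasso · Sparse Poisson regression · Reweighted least squares · Model selection · Oracle complexity

**Mathematics Subject Classification** 62J07 · 62J12 · 90C25 · 90C60

## 1 Introduction

Least squares solvers are fast and stable, and they are available for most penalties of interest. For this reason the Poisson likelihood is routinely replaced by a weighted sum of squares, in tomography (Fessler 1994), astronomy (Mighell 1999) and sparse recovery (Hunt et al 2019). Guastavino and Benvenuto (2019) proposed a globally quadratic approximation with weights $1/(Y_i+1)$, with the aim of obtaining the variable selection properties of the Poisson adaptive Lasso from a standard Lasso solver. Spitzer et al (2026) found quadratic surrogates competitive at low dose, with a theory for diagonal operators. When one fit is not enough, the weights are updated and the fit is repeated, as in Fisher scoring (Dembinski et al 2019) and sequential quadratic programming (Kim et al 2020). The general guarantees for such iterations are polynomial. The bound for the proximal Newton method is proportional to the initial optimality gap (Tran-Dinh et al 2015), which can be of the order of the total count. Path following bounds involve the square root of a barrier parameter (Tran-Dinh et al 2014), and first order bounds are polynomial in the inverse accuracy (He et al 2016).

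We ask whether a few Lasso fits can always do the work of the penalized likelihood. The answer depends on whether the loss charges for overshooting its target.

1. If $(t-z)^2$ is replaced by $(t-z)_+^2$, then polylogarithmically many fits recover the penalized likelihood estimator, whatever the design. Each fit is a penalized least squares problem on the original design augmented by unit columns.
2. With ordinary squares, polynomially many fits can be necessary even to approach its *statistical* accuracy. This holds for every choice of weights and working responses, in a correctly specified model with one active variable.

The convergence argument follows the pattern of iterative refinement (Adil et al 2019; Jambulapati et al 2024). Its new ingredient is a pair of inequalities comparing the logarithm with a single one-sided square. The logarithm can also be approximated by lifted conic or polyhedral systems (Ben-Tal and Nemirovski 2001; Fawzi et al 2019), at the price of many auxiliary variables and constraints per observation.

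The closest negative result that we know is that of Foster and Krishnamurthy (2021). They show that one unweighted least squares fit over a class of two functions can be much worse than the logarithmic loss. We treat a convex model and arbitrary adaptive reweighting. Hiding a problem behind successive levels is an idea from oracle complexity (Nemirovski 1994), and one component of our design plays the role of the wall function of Bubeck et al (2019).

Section 2 fixes the notation. Section 3 presents the one-sided method, and Section 4 the lower bound. Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2 Model description

Let $\mathbf X=(x_{ij})$ be an $n\times p$ matrix, and let the observations be independent with

$$Y_i\sim\mathrm{Poisson}(\mu_i^*),\qquad \mu^*=\mathbf X\beta^*. \tag{1}$$

We write $N=\sum_iY_i$, $I=\{i:Y_i>0\}$ and $x_\pm=\max(\pm x,0)$. Errors are measured by the squared Hellinger distance $H^2(z,\mu)=\sum_i(\sqrt{z_i}-\sqrt{\mu_i})^2$.

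Let $\Omega:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be a convex penalty, which may encode constraints. The penalized likelihood estimator $\hat\beta$ minimizes

$$F(\beta)=\sum_{i=1}^n(\mathbf X\beta)_i-\sum_{i\in I}Y_i\log(\mathbf X\beta)_i+\Omega(\beta) \tag{2}$$

over $\mathscr C=\{\beta:\mathbf X\beta\ge0\}$. We assume that the minimum is finite and attained, and we put $\hat z=\mathbf X\hat\beta$. When $\Omega$ is a weighted $\ell_1$ norm, we call $\hat\beta$ the Poisson Lasso. This includes the adaptive Lasso.

Guastavino and Benvenuto (2019) replace the first two sums in (2) by

$$\frac12\sum_{i=1}^n\frac{(Y_i-(\mathbf X\beta)_i)^2}{Y_i+1}. \tag{3}$$

At a fixed count level this approximation is biased. If the model has only an intercept $\mu$, then $\mathbb E(Y_i+1)^{-1}=(1-e^{-\mu})/\mu$, so the minimizer of (3) converges to $\mu/(1-e^{-\mu})-1<\mu$. We therefore do not use the consistency statements of that paper. This particular bias is removed by changing the working response to $Y_i+\min(Y_i,1)$ (Mighell 1999). The obstruction in Section 4 survives every correction of this kind.

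## 3 One-sided Reweighted Lasso

We first give the approximation and its convergence properties, and then write each step as a Lasso problem.

### 3.1 Theory

For $m>0$ let

$$\psi_m(u)=\frac m2-\frac{(m-u)_+^2}{2m}. \tag{4}$$

This function equals $u-u^2/(2m)$ for $u\le m$ and is constant afterwards. Given $\ell\ge2$, we consider two choices of a function $\psi$ and a step size $\eta$.

**(a)** $\psi=\psi_{2\ell}$ and $\eta=1/(2\ell+1)$.

**(b)** $\psi=\sum_{j=0}^Jc_j\psi_{m_j}$ and $\eta=1/100$. Here $J=\lceil\log_2\ell\rceil$, $m_j=\exp(2^{j+1})$ and $c_j=2^{j+3}/m_j$ for $j\ge1$, while $m_0=12$ and $c_0=1-\sum_{j=1}^Jc_j$.

**Theorem 1** *For both choices,*

$$\log(1+u)\le\psi(u)\qquad\text{if }0<1+u\le e^{\ell}, \tag{5}$$

$$\eta\,\psi(u)\le\log(1+\eta u)\qquad\text{if }u\ge-1. \tag{6}$$

For a vector $v$ that is positive on $I$, define

$$Q_v(\beta)=\sum_{i=1}^n(\mathbf X\beta)_i-\sum_{i\in I}Y_i\Big[\log v_i+\psi\Big(\frac{(\mathbf X\beta)_i}{v_i}-1\Big)\Big]+\Omega(\beta). \tag{7}$$

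Given an accuracy $\varepsilon>0$, the iteration is

$$v^k=\mathbf X\beta^k,\qquad \beta^{k+1}=(1-\eta)\beta^k+\eta\tilde\beta^k, \tag{8}$$

where $\tilde\beta^k\in\mathscr C$ minimizes $Q_{v^k}$ over $\mathscr C$ to within $\varepsilon/2$.

**Theorem 2** *Let $\mathbf X$, the counts and the convex penalty be arbitrary. Suppose that $\beta^0\in\mathscr C$ and the positive numbers $\Gamma,\Delta$ satisfy*

$$\hat z_i\le\Gamma v_i^0\quad(i\in I),\qquad F(\beta^0)-F(\hat\beta)\le\Delta. \tag{9}$$

*Let $0<\varepsilon\le\min(\Delta,1/25)$ and $\ell=\max\{2,\log(2\Gamma\Delta/\varepsilon)\}$. Let $K$ be the smallest integer with $(1-\eta)^K\Delta\le\varepsilon/2$. Then*

$$F(\beta^K)-F(\hat\beta)\le\varepsilon,\qquad \max_{i\in I}\big|\hat z_i/v_i^K-1\big|\le2\sqrt\varepsilon. \tag{10}$$

*The number of steps is at most $\lceil(2\ell+1)\log(2\Delta/\varepsilon)\rceil$ with choice (a), and at most $\lceil100\log(2\Delta/\varepsilon)\rceil$ with choice (b).*

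The constants in (9) can be made independent of the design in the two standard settings.

**(H1)** $\mathbf X$ has nonnegative entries and no zero column, the coefficients are constrained to be nonnegative, and the penalty is $\sum_j\lambda_j\beta_j$ with $\lambda_j\ge0$.

**(H2)** $\mathbf X$ is a real matrix with an unpenalized intercept, and $\Omega$ is nonnegative and positively homogeneous. Examples are the signed adaptive Lasso, the group Lasso and total variation.

Under (H1), put

$$a_j=\lambda_j+\sum_ix_{ij},\qquad Z_j(v)=\frac1{a_j}\sum_{i\in I}\frac{Y_ix_{ij}}{v_i}.$$

The optimality conditions state that $Z_j(\hat z)\le1$, with equality when $\hat\beta_j>0$.

**Corollary 1** *Let $n,N\ge2$. There is an explicit starting point satisfying (9) with $\Delta=N\log\Gamma$, where $\Gamma=N$ under (H1) and $\Gamma=n$ under (H2).*

*Under (H1), the number of steps is therefore $O(\log^2(N/\varepsilon))$ with choice (a) and $O(\log(N/\varepsilon))$ with choice (b). Moreover, the set $\{j:Z_j(v^K)\ge1-2\sqrt\varepsilon\}$ contains the support of $\hat\beta$. It equals that support if $Z_j(\hat z)<1-4\sqrt\varepsilon$ whenever $\hat\beta_j=0$.*

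Thus the model selected by the Poisson Lasso is recovered exactly, at a cost that is polylogarithmic in the inverse margin of its optimality conditions.

### 3.2 Computations

Take choice (a) and put $m=2\ell$. Since $x_+^2=\min_{s\ge0}(x+s)^2$, minimizing $Q_v$ is equivalent to solving

$$\min_{\beta\in\mathscr C,\ s\ge0}\ \frac12\sum_{i\in I}\frac{Y_i}{mv_i^2}\big((m+1)v_i-(\mathbf X\beta)_i+s_i\big)^2+\sum_{i=1}^n(\mathbf X\beta)_i+\Omega(\beta). \tag{11}$$

Under (H1) the last two terms equal $\sum_ja_j\beta_j$. Problem (11) is then an ordinary weighted nonnegative Lasso with design $[\mathbf X_I,-\mathrm{Id}]$, where $\mathbf X_I$ consists of the rows with nonzero counts. Choice (b) uses $J+1$ copies of each such row, each with its own slack variable.

**Algorithm 1** One-sided Reweighted Lasso under (H1)

1. For each $i\in I$, choose an index $j(i)$ maximizing $x_{ij}/a_j$.
2. Set $\beta^0=\sum_{i\in I}(Y_i/a_{j(i)})\,\mathbf e_{j(i)}$, where $\mathbf e_j$ is the $j$-th unit vector.
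3. Compute $\ell$, $\eta$ and $K$ from $\Gamma=N$ and $\Delta=N\log N$.
4. For $k=0,\dots,K-1$, solve (11) with $v=\mathbf X\beta^k$ and update by (8).
5. Return $\beta^K$ and the index set of Corollary 1.

## 4 Limits of quadratic approximations

We now show that the slack variables cannot be dispensed with. A *call* specifies $w\in[0,\infty)^n$, $b\in\mathbb R^n$ and $\lambda,R\in(0,\infty)$, and poses the problem

$$\min_{\beta\ge0,\ \|\beta\|_1\le R}\ \sum_{i=1}^n\Big(\frac{w_i}2(\mathbf X\beta)_i^2-b_i(\mathbf X\beta)_i\Big)+\lambda\|\beta\|_1. \tag{12}$$

The *answer* is the set of all columns of $\mathbf X$, given as vectors, that have a positive coefficient in some minimizer. All minimizers can be recomputed from the answer.

A *quadratic procedure* knows $\mathbf Y$ and the law of the instance, and it accesses $\mathbf X$ through calls. It may choose these calls adaptively and at random, and it has unlimited computing power. Its output is any vector $\hat\mu\in[0,\infty)^n$.

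For nonnegative coefficients, this covers the Lasso with loss (3) and its bias corrections, Fisher scoring, and proximal Newton methods with any damping. It also covers subsampling, Poisson thinning and cross validation. Penalties proportional to the column sums can be absorbed into $b$. Any further fit on the returned columns is free, including an adaptive Lasso or an exact likelihood fit.

**Theorem 3** *Fix $0<\delta\le1/100$. For every large $n$ there is a random design with $n$ rows and finitely many nonnegative columns. One column is a known constant vector and another is the true mean $\mu^*$. As $n\to\infty$, the following hold.*

*(i) Let $\hat\beta$ be the Poisson Lasso with $\beta\ge0$ and penalty $\lambda_n\|\beta\|_1$, for any sequence $\lambda_n\in[0,1]$. With probability tending to one, it is unique and selects exactly the true column. Moreover $H^2(\mathbf X\hat\beta,\mu^*)=O_P(1)$.*

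*(ii) Started from the constant column, iteration (8) with choice (a) and $K=O(\log^2n)$ steps gives $\|\beta^K-\hat\beta\|_1=o_P(1)$ and $H^2(\mathbf X\beta^K,\mu^*)=O_P(1)$.*

*(iii) Consider any quadratic procedure making at most $n^\delta$ calls. With probability tending to one, uniformly over such procedures, no answer contains the true column and*

$$H^2(\hat\mu,\mu^*)\ge n^{1-22\delta}/20.$$

The design consists of the true column and about $n^\delta$ levels of decoys. A decoy of level $l$ can fit the noise on a small hidden set $A_l$, which makes it attractive to a quadratic loss. It also takes a much larger value on a second hidden set $B_l$, where the true column and all later decoys are larger still.

If the weights are small, level $l$ remains more attractive than everything after it. If they are large, the overshoot on $B_l$ produces negative residuals that keep the later columns out. In both cases a call uncovers at most one level. A one-sided square does not charge for the overshoot, so it escapes this mechanism.

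## 5 Conclusions

Penalized Poisson regression with identity link reduces to polylogarithmically many penalized least squares problems, once each nonzero observation is given a slack variable. Without these variables there is no such general reduction, even if one asks only for statistical accuracy in a correct model.

Our bounds count subproblems and not arithmetic operations, and we have not tested the method numerically. The lower bound is a worst case result for nonnegative coefficients and low counts. Its design has exponentially many columns, its exponents are not optimized, and it does not cover methods that inspect $\mathbf X$ directly or assign arbitrary penalties to unseen columns. It remains open to find the sharp exponent and to treat designs of polynomial size or signed coefficients.

## 6 Appendix: proofs

**Proof of Theorem 1.** Let $m\ge4$. The function $\psi_m(u)-\log(1+u)$ vanishes at $0$ and at $e^{m/2}-1\ge m$. Its derivative is $u\big(\frac1{1+u}-\frac1m\big)$ for $u\le m$, and is negative for $u>m$. Hence it decreases on $(-1,0]$, increases on $[0,m-1]$ and decreases afterwards. This proves (5) for $\psi_m$ when $1+u\le e^{m/2}$.

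Let $0<\eta\le1/(m+1)$. The function $\eta^{-1}\log(1+\eta u)-\psi_m(u)$ vanishes at $0$. On $[-1,m]$ its derivative is $u\big(\frac1m-\frac\eta{1+\eta u}\big)$, and the bracket is nonnegative. For $u>m$ the derivative is positive. This proves (6) for $\psi_m$, and settles choice (a).

For choice (b), note that $\sum_{j\ge1}c_j<1/3$, so $c_0>2/3$. If $1+u\le e^6$, then (5) holds for each $\psi_{m_j}$, and hence for $\psi$. If $m_j\le u\le m_{j+1}$ with $1\le j\le J$, then

$$\psi(u)\ge6c_0+c_jm_j/2\ge4+\log m_{j+1}\ge\log(1+u).$$

Since $m_1=e^4$ and $m_{J+1}\ge e^\ell$, inequality (5) follows. For (6) there are three ranges.

- On $[-1,12]$ we have $\psi(u)\le u-u^2/36=\psi_{18}(u)$, and the result for $\psi_{18}$ applies.
- On $[12,e^4]$ we have $\psi(u)\le6+u/3\le u-u^2/200\le100\log(1+u/100)$.
- If $m_j\le u<m_{j+1}$ for some $j\ge1$, then
$$\psi(u)\le6+\sum_{i=1}^{j+1}2^{i+2}+\sum_{i\ge j+2}c_im_{i-1}\le2^{j+4}\le8\log u.$$
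The inequality $8\log u\le100\log(1+u/100)$ holds at $e^4$, and for larger $u$ by comparing derivatives. ∎

**Proof of Theorem 2.** Since $\mathbf X\tilde\beta^k\ge0$, we have $v^k\ge(1-\eta)^kv^0$. For $i\in I$ put $u_i=(\mathbf X\tilde\beta^k)_i/v_i^k-1\ge-1$. By (6),

$$\log v_i^{k+1}=\log v_i^k+\log(1+\eta u_i)\ge\log v_i^k+\eta\psi(u_i).$$

Together with the convexity of $\Omega$, this gives

$$F(\beta^{k+1})\le(1-\eta)F(\beta^k)+\eta Q_{v^k}(\tilde\beta^k). \tag{13}$$

The argument applies to any $\tilde\beta^k\in\mathscr C$. In particular $Q_{v^k}$ is bounded below, so the iteration is well defined.

For $k<K$ we have $(1-\eta)^k>\varepsilon/(2\Delta)$, and so $\hat z_i/v_i^k\le e^\ell$ on $I$. Then (5) yields $Q_{v^k}(\hat\beta)\le F(\hat\beta)$. By (13),

$$F(\beta^{k+1})-F(\hat\beta)\le(1-\eta)\big(F(\beta^k)-F(\hat\beta)\big)+\eta\varepsilon/2.$$

Iterating proves the first part of (10).

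Write $F=f+\Omega$ and $D(x)=x-1-\log x$. For $z=\mathbf X\beta$ we have the identity

$$F(\beta)-F(\hat\beta)=\sum_{i\in I}Y_iD(z_i/\hat z_i)+\big[\langle\nabla f(\hat\beta),\beta-\hat\beta\rangle+\Omega(\beta)-\Omega(\hat\beta)\big]. \tag{14}$$

The bracket is nonnegative on $\mathscr C$, by optimality. Hence $y=\hat z_i/v_i^K$ satisfies

$$\varepsilon\ge D(1/y)=\int_1^y\frac{t-1}{t^2}\,dt\ge\frac{(y-1)^2}{2\max(1,y)^2}.$$

It follows that $|y-1|\le\sqrt{2\varepsilon}/(1-\sqrt{2\varepsilon})\le2\sqrt\varepsilon$. ∎

**Proof of Corollary 1.** Differentiating $t\mapsto F(t\hat\beta)$ at $t=1$ gives $\sum_i\hat z_i+\Omega(\hat\beta)=N$.

Under (H1) this reads $\sum_ja_j\hat\beta_j=N$. For the starting point of Algorithm 1 we get $\hat z_i\le N\max_j(x_{ij}/a_j)\le Nv_i^0$ on $I$. Under (H2), start from the intercept $N/n$. Then $\hat z_i\le N=nv_i^0$. In both cases $\sum_iv_i^0+\Omega(\beta^0)=N$, so

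$$F(\beta^0)-F(\hat\beta)=\sum_{i\in I}Y_i\log(\hat z_i/v_i^0)\le N\log\Gamma.$$

Finally, under (H1), inequality (10) gives $|Z_j(v^K)-Z_j(\hat z)|\le2\sqrt\varepsilon\,Z_j(\hat z)\le2\sqrt\varepsilon$. This proves the claims about the support. ∎

The proof of Theorem 3 requires a construction and two lemmas.

**The construction.** Let $L=\lceil n^\delta\rceil$ and

$$\tau=L^{-3},\qquad \zeta=L^{-4},\qquad \alpha=L^{-6},\qquad \gamma=L^{-18},\qquad \bar\gamma=(1-\zeta)\gamma,$$

$$\pi_A=2L^{-31},\qquad \pi_B=40L^{-43},\qquad \Lambda=\frac{nL^{-40}}{\log n},\qquad \rho=\sqrt n\,L^{-32},\qquad \sigma=\frac\gamma4.$$

Throughout, $n$ is large, so that $\rho\ge\sigma$.

We call the indices $i\le n$ bins. Independently of the others, each bin falls in at most one of the sets $A_1,\dots,A_L,B_1,\dots,B_L$. It falls in each $A_l$ with probability $\pi_A$ and in each $B_l$ with probability $\pi_B$. Bins in these sets are called *marked*. Independently, let $\xi_i\in\{0,1\}$ be i.i.d. with

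$$\frac{\mathbb P(\xi_i=0)}{\mathbb P(\xi_i=1)}=e^{-\gamma}\frac{\zeta}{1-\zeta}.$$

Set $\nu_0=0$ and

$$\nu_l=\sum_{j\le l}\big(\alpha\mathbf 1_{A_j}+2\cdot\mathbf 1_{B_j}\big),\qquad \mu^*=\gamma\xi+\nu_L.$$

By Bayes' rule, whatever the mark of bin $i$,

$$\mathbb P(\xi_i=0\mid\text{mark},Y_i)\le\zeta,\quad\text{with equality if }Y_i=0. \tag{15}$$

Next, consider the compact set $\mathcal K=\{y\in\mathbb R^n:\|y_+\|_2^2/\rho^2+\|y_-\|_2^2/\sigma^2\le1\}$. By the Cauchy–Schwarz inequality, for $r\ne0$ the maximum of $\langle r,y\rangle$ over $\mathcal K$ is

$$h(r)=\big(\rho^2\|r_+\|_2^2+\sigma^2\|r_-\|_2^2\big)^{1/2}.$$

It is attained only at $y(r)=(\chi(r_i)/h(r))_{i\le n}$, where $\chi(x)=\rho^2x_+-\sigma^2x_-$.

Fix a finite set $\mathcal E\subset\mathcal K$ such that, for every $r\ne0$, every maximizer $y$ of $\langle r,\cdot\rangle$ over $\mathcal E$ satisfies

$$\langle r,y\rangle\ge h(r)/2,\qquad \|y-y(r)\|_2\le\sigma^2/n^2. \tag{16}$$

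Any sufficiently fine net of $\mathcal K$ will do. Indeed, $h\ge\sigma$ on the unit sphere. Also, $h(r)-\langle r,y\rangle$ has a positive minimum on the compact set of pairs with $\|r\|_2=1$, $y\in\mathcal K$ and $\|y-y(r)\|_2\ge\sigma^2/n^2$.

Level $0$ consists of the single column $\bar\gamma\mathbf 1$. For $1\le l\le L$ put $\kappa_l=2-l/L$. Level $l$ consists of all the columns

$$\bar\gamma\mathbf 1+\nu_{l-1}+\mathbf 1_{B_l}+\kappa_l\big(\tau\mathbf 1_T+\Lambda u+y\big), \tag{17}$$

where $T\subseteq A_l$, $u\in\{0,\mathbf e_1,\dots,\mathbf e_n\}$ and $y\in\mathcal E$. All entries of these columns lie in $[\gamma/4,n]$. The design consists of the levels $0,\dots,L$ and the column $\mu^*$.

Let $\mathcal F_l$ be generated by $\mathbf Y$, the random seed of the procedure, and the sets $A_j,B_j$ with $j\le l$. Given $\mathcal F_l$, the pairs (mark, $\xi_i$) are independent across bins.

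Put $\omega=n^{0.52}$, so that $\omega=O(nL^{-48})$. By Hoeffding's inequality, a sum of at most $n$ independent variables in $[0,1]$ differs from its mean by more than $\omega$ with probability at most $2\exp(-2n^{0.04})$. In particular, the following event $\mathcal G$ has probability $1-o(1)$:

- for every $l$, $|B_l|\le2\pi_Bn$ and $|\{i\in A_l:Y_i\ge2\}|\le2\alpha^2\pi_An$;
- at most $3L\pi_An$ bins are marked or have $Y_i\ge2$.

For a minimizer $\beta$ of (12), define the *residual* $r_i=b_i-w_i(\mathbf X\beta)_i$. It is the same for all minimizers, by strict convexity in the fitted values with $w_i>0$.

**Lemma 1** *Let $r$ be the residual of (12) for some design, and let $M=\max_j\langle r,\mathbf x_j\rangle$. Every column with a positive coefficient in a minimizer attains $M$. Adding columns $x$ with $\langle r,x\rangle<M$ does not change the answer. If $r=0$, adding any columns does not change the answer.*

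**Proof.** Let $\beta$ be a minimizer. The optimality conditions provide $\lambda'\ge\lambda$, with $\lambda'=\lambda$ if $\|\beta\|_1<R$, such that $\langle r,\mathbf x_j\rangle\le\lambda'$ for all $j$, with equality when $\beta_j>0$. This proves the first claim.

In both remaining cases the added columns satisfy $\langle r,x\rangle<\lambda'$. Let $\beta'$ be feasible for the enlarged problem. By convexity, its objective exceeds that of $\beta$ by at least

$$\sum_j\big(\lambda'-\langle r,\mathbf x_j\rangle\big)\beta_j'+(\lambda'-\lambda)\big(\|\beta\|_1-\|\beta'\|_1\big).$$

All terms are nonnegative, and the total is positive if $\beta'$ uses an added column. ∎

**Lemma 2** *Let $1\le l\le L$, and consider an $\mathcal F_{l-1}$-measurable call. On $\mathcal G$, outside an event of probability at most $2L^{-2}$, its answer for the full design equals its answer for the levels $0,\dots,l$ alone.*

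**Proof.** Let $\beta$ be a minimizer for the levels $0,\dots,l$. Its residual $r$ is $\mathcal F_l$-measurable, and by Lemma 1 we may assume $r\ne0$. Write

$$\Theta=\max_i(r_i)_+,\qquad h=h(r),\qquad W=\Lambda\Theta+h>0.$$

For a set $E$ of bins, let $r(E)=\sum_{i\in E}r_i$ and $r_+(E)=\sum_{i\in E}(r_i)_+$. All the $o(\cdot)$ terms below are uniform in $l$ and in the call. By the choice of parameters, each of

$$L\pi_Bn\Theta,\qquad \omega\Theta/\tau,\qquad \alpha^2\pi_An\Theta,\qquad \gamma\zeta L\pi_An\Theta,\qquad h/L^2 \tag{18}$$

is $o(W/L)$.

*Step 1: the form of the residual.* Consider a bin $i$ that lies in no $A_j$ or $B_j$ with $j<l$. Let $a$ be the total coefficient of level $l$. By Lemma 1, in each active column (17) the parts $u$ and $y$ separately maximize their inner products with $r$. Therefore

$$(\mathbf X\beta)_i=c+d_i+t_i+\kappa\bar y_i,$$

where:

- $c,\kappa\ge0$ do not depend on $i$;
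- $d_i=a$ on $B_l$, $0\le d_i\le2\tau a$ on $A_l$, and $d_i=0$ otherwise;
- $t_i\ge0$, and $t_i>0$ only if $r_i=\Theta$;
- $\|\bar y-y(r)\|_2\le\sigma^2/n^2$, by (16) and convexity.

Put $\theta=\kappa/h$ and $\Phi_i(x)=x+\theta w_i\chi(x)$. This is an increasing convex bijection of $\mathbb R$. Hence

$$\phi_i(d)=\min\big\{\Theta,\ \Phi_i^{-1}\big(b_i-w_i(c+d)\big)\big\}$$

is concave and nonincreasing in $d$. We claim that

$$|r_i-\phi_i(d_i)|\le h/n^2. \tag{19}$$

Define $r_i'$ by $\chi(r_i')=h\bar y_i$. Since $\chi$ has slope at least $\sigma^2$, we have $|r_i'-r_i|\le h/n^2$. The definition of the residual gives

$$r_i+\theta w_i\chi(r_i')=b_i-w_i(c+d_i+t_i).$$

Thus $\Phi_i^{-1}(b_i-w_i(c+d_i+t_i))$ lies between $r_i$ and $r_i'$. If $t_i=0$, then (19) follows because $r_i\le\Theta$. If $t_i>0$, then $r_i=\Theta$, and monotonicity gives $\Theta-h/n^2\le\phi_i(d_i)\le\Theta$. This proves (19).

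*Step 2: the contribution of level $l$.* Let $U$ be the set of bins from Step 1 that have $Y_i=1$. Given $\mathcal F_{l-1}$, each bin of $U$ independently lies in $A_l$ with probability $p_A$ and in $B_l$ with probability $p_B$. By Bayes' rule,

$$p_A=(1+o(1))\frac{\alpha\pi_A}\gamma,\qquad p_B=(1+o(1))\frac{2e^{-2}\pi_B}\gamma.$$

Since $40e^{-2}>4$, we obtain

$$p_B\ge4\tau^2p_A,\qquad \tau p_A=(2+o(1))\gamma\zeta. \tag{20}$$

The points $(w_i,b_i)$, $i\in U$, are $\mathcal F_{l-1}$-measurable. Half-planes have VC dimension three, so they cut out at most $(n+1)^3$ subsets $E$ of $U$. Outside an event of probability at most $4(n+1)^3\exp(-2n^{0.04})$, all these subsets satisfy

$$\big||E\cap A_l|-p_A|E|\big|\le\omega,\qquad \big||E\cap B_l|-p_B|E|\big|\le\omega.$$

For $0\le x<\Theta$, the condition $\phi_i(d)>x$ reads $b_i>x+w_i(c+d+\theta\rho^2x)$, which defines a half-plane. Integrating over $x$ gives, for every $d$,

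$$\Big|\sum_{i\in U\cap A_l}\phi_i(d)_+-p_A\sum_{i\in U}\phi_i(d)_+\Big|\le\omega\Theta, \tag{21}$$

and likewise with $B_l$ and $p_B$. The bound holds for all half-planes at once, so the dependence of $c,\theta,\Theta,a$ on level $l$ causes no difficulty.

Let $g_i=\phi_i(0)_+$ and $f_i=\phi_i(2\tau a)_+\le g_i$. Put $G_0=p_A\sum_Ug_i$ and $G_1=p_A\sum_Uf_i$. By concavity,

$$\phi_i(a)\le\phi_i(0)-\frac{\phi_i(0)-\phi_i(2\tau a)}{2\tau}\le\Theta-\frac{g_i-f_i}{2\tau}.$$

Combining this with (19), (20) and (21), we find

$$r(B_l)\le|B_l|\Theta-2\tau(G_0-G_1)+\omega\Theta/\tau+h/n,$$

$$r_+(A_l)\ge G_1-\omega\Theta-h/n.$$

Let $V=U\setminus(A_l\cup B_l)$ and $S=p_Ar_+(V)$. By (19), $S\le G_0+h/n$. Since $0\le\kappa_l\tau-\alpha\le2\tau$, we conclude from (18) that

$$r(B_l)-(\kappa_l\tau-\alpha)r_+(A_l)\le-(\kappa_l\tau-\alpha)S+o(W/L). \tag{22}$$

*Step 3: the parts that are still hidden.* Condition on $\mathcal F_l$, which fixes $r$, and let $j>l$. A bin of $V$ lies in $A_j$ with probability $p_A/(1-p_A-p_B)\le(1+L^{-2})p_A$. A bin with $Y_i=0$ lies in $A_j$ with probability at most $2\pi_A$. We use Hoeffding's inequality for the bins with $Y_i\le1$, and the event $\mathcal G$ for the others. Outside an event of probability at most $2L\exp(-2n^{0.04})$, for all $j>l$,

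$$r_+(A_j)\le(1+L^{-2})S+2\pi_A\|r_+\|_1+\omega\Theta+2\alpha^2\pi_An\Theta.$$

Now $\|r_+\|_1\le\sqrt n\,h/\rho=L^{32}h$, so $2\tau\pi_A\|r_+\|_1\le4h/L^2$. Hence

$$\tau r_+(A_j)\le(1+L^{-2})\tau S+o(W/L). \tag{23}$$

By (15), the conditional mean of $\gamma\xi_i-\bar\gamma$ lies in $[0,\gamma\zeta]$, and it is zero when $Y_i=0$. The conditional variance is at most $\gamma^2\zeta$. By Chebyshev's inequality, outside an event of probability at most $L^{-2}$,

$$\langle r,\gamma\xi-\bar\gamma\mathbf 1\rangle\le\gamma\zeta\,r_+(I)+L\gamma\sqrt\zeta\,\|r\|_2.$$

The last term is at most $4h/L$, because $\|r\|_2\le h/\sigma$. On $\mathcal G$ we have $r_+(I)\le S/p_A+3L\pi_An\Theta$. By (18) and (20),

$$\langle r,\gamma\xi-\bar\gamma\mathbf 1\rangle\le\big(\tfrac12+o(1)\big)\tau S+o(W). \tag{24}$$

*Step 4: comparison of the columns.* For $j\ge1$, the maximum of $\langle r,x\rangle$ over level $j$ is

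$$M_j=\langle r,\bar\gamma\mathbf 1+\nu_{j-1}\rangle+r(B_j)+\kappa_j\big(\tau r_+(A_j)+W'\big),$$

where $W'=\Lambda\Theta+\max_{y\in\mathcal E}\langle r,y\rangle\ge W/2$. Define

$$C=r(B_l)-(\kappa_l\tau-\alpha)r_+(A_l)+\sum_{j>l}\big(\alpha r_+(A_j)+2|B_j|\Theta\big).$$

Since $L\alpha=\tau/L^2$, the bounds (18), (22) and (23) give

$$C\le-\big(\kappa_l-o(1/L)\big)\tau S+o(W/L).$$

For $j>l$ we have $\kappa_l-\kappa_j\ge1/L$. Therefore, by (23),

$$M_j-M_l\le C+\kappa_j\tau r_+(A_j)-\frac W{2L}\le-\frac{1-o(1)}L\Big(\tau S+\frac W2\Big)<0.$$

For the true column, $\kappa_l\ge1$ and (24) give

$$\langle r,\mu^*\rangle-M_l\le C+\langle r,\gamma\xi-\bar\gamma\mathbf 1\rangle-\frac W2\le-\big(\tfrac12-o(1)\big)(\tau S+W)<0.$$

Lemma 1 now shows that the later levels and the true column do not change the answer. For large $n$, the exceptional events have total probability at most $2L^{-2}$. ∎

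**Proof of Theorem 3.** *Part (iii).* We may assume that the procedure makes exactly $L$ calls. Consider a modified run, with the same seed, in which call $l$ is answered using only the levels $0,\dots,l$. By induction, its $l$-th call is $\mathcal F_{l-1}$-measurable, and its output is $\mathcal F_L$-measurable. We apply Lemma 2 to each of these calls. With probability at least $1-2/L-\mathbb P(\mathcal G^c)$, the modified run coincides with the actual one. It therefore suffices to study the modified run.

With probability $1-o(1)$, at least $n/2$ bins are unmarked and have $Y_i=0$. Given $\mathcal F_L$, their means are independent. By (15), each mean is $0$ with probability $\zeta$ and $\gamma$ otherwise. For any value of $\hat\mu_i$, one of these two outcomes gives $(\sqrt{\hat\mu_i}-\sqrt{\mu_i^*})^2\ge\gamma/4$. By Hoeffding's inequality, with probability $1-o(1)$ at least $\zeta n/4$ bins contribute this much. Hence

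$$H^2(\hat\mu,\mu^*)\ge\frac{\gamma\zeta n}{16}=\frac{nL^{-22}}{16}\ge\frac{n^{1-22\delta}}{20}.$$

Moreover $\mu^*$ has a zero entry with probability $1-o(1)$, whereas every returned column is strictly positive.

*Part (i).* Let $\hat\beta$ put the coefficient $\hat a=N/(\|\mu^*\|_1+\lambda_n)$ on the true column and zero elsewhere. We show that this is the unique minimizer with probability tending to one. Since $\|\mu^*\|_1=(1+o_P(1))\gamma n$, and $N$ is Poisson with this mean given the design,

$$\hat a=1+O_P\big((\gamma n)^{-1/2}\big)=1+o_P(\zeta).$$

In particular $H^2(\hat a\mu^*,\mu^*)=(\sqrt{\hat a}-1)^2\|\mu^*\|_1=O_P(1)$.

Let $q_i=Y_i/\mu_i^*$, with $q_i=0$ when $\mu_i^*=0$. The $q_i$ are i.i.d., with

$$\mathbb Eq_i=\mathbb P(\mu_i^*>0)=1-(1+o(1))\zeta,\qquad \mathbb Eq_i^2\le1+1/\gamma.$$

Put $\hat r=q/\hat a-\mathbf 1$. The derivative of $F$ at $\hat\beta$ with respect to the coefficient of a column $x$ is $\lambda_n-\langle\hat r,x\rangle$. It vanishes for $x=\mu^*$. For any other column, split $\langle\hat r,x\rangle$ according to (17). The following bounds hold for all these columns simultaneously.

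- The constant part contributes $\bar\gamma\sum_i\hat r_i=-(1+o_P(1))nL^{-22}$.
- The part $\nu_{l-1}+\mathbf 1_{B_l}+\kappa_l\tau\mathbf 1_T$ has entries in $[0,2]$ and is supported on marked bins. It contributes at most $(2/\hat a)\sum_{i\text{ marked}}q_i=O_P(nL^{-30})$.
- The part $\kappa_l\Lambda u$ contributes at most $2\Lambda\max_iY_i/(\gamma\hat a)=o_P(nL^{-22})$. Here $\max_iY_i=o_P(\log n)$, because all means are at most $3$.
- The part $\kappa_ly$ contributes at most $2\rho\|\hat r\|_2=O_P(\rho\sqrt{n/\gamma})=O_P(nL^{-23})$.

With probability tending to one, the derivatives for all the other columns are therefore at least $1$. The identity (14) does not require optimality, and it now gives, for every $\beta\ge0$,

$$F(\beta)-F(\hat\beta)\ge\sum_{i\in I}Y_iD\Big(\frac{(\mathbf X\beta)_i}{\hat a\mu_i^*}\Big)+\sum_{j:\,\mathbf x_j\ne\mu^*}\beta_j. \tag{25}$$

When $N>0$, the right side is positive unless $\beta=\hat\beta$. This proves (i).

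*Part (ii).* Let $\beta^0$ put coefficient one on the constant column. With probability tending to one, $\hat z_i\le6\le n\bar\gamma$ for all $i$, and

$$F(\beta^0)-F(\hat\beta)\le\gamma n+1+N\log n\le n.$$

Apply Theorem 2 with $\Gamma=\Delta=n$ and $\varepsilon=n^{-3}$, so that $K=O(\log^2n)$.

By (25), the columns other than $\mu^*$ have total coefficient at most $n^{-3}$ in $\beta^K$. They therefore contribute at most $n^{-2}$ to each entry of $v^K$. At any bin $i\in I$ we have $\mu_i^*\ge\gamma$, and (10) gives $v_i^K/\hat z_i=1+O(n^{-3/2})$. Hence the coefficient of $\mu^*$ in $\beta^K$ is $\hat a+O(n^{-3/2})$. It follows that

$$\|\beta^K-\hat\beta\|_1=O(n^{-3/2}),\qquad H^2(v^K,\hat z)\le\|v^K-\hat z\|_1=O(n^{-1/2}).$$

Part (i) and the triangle inequality for $H$ complete the proof. ∎
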